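# The Noise Amplification Exponent of Support Recovery by Penalized Least Squares in Restricted Isometry Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—One observes $b=Ax_o+e$, where $A$ is an $(n,m)$-matrix with unit columns, $x_o$ has at most $k$ nonzero entries and $\|e\|_2<\epsilon$. Fuchs showed that, for $k$ of the order of the inverse coherence, $\ell_1$-penalized least squares never selects a false atom and makes an error $O(\epsilon)$ on each weight. We determine what this guarantee costs for larger $k$ when the penalty may be chosen freely. Put**

$$\Phi=\frac{k}{\sqrt n}+\frac{k^3}{n^2}\ln\frac{2n}{k}.$$

**If $m\ge 2n$ and the restricted isometry constant $\delta_{3k}$ is at most $1/20$, then every penalty, convex or not, whose global minimizer never selects a false atom erases some noiseless atom of amplitude $\frac12e^{c\Phi}\epsilon$. Conversely, for $m=O(n)$ we obtain a dictionary in this class and a norm that never selects a false atom and has error at most $Ce^{C\Phi}\epsilon$. This converse holds for $k\le n^\alpha$ with any fixed $\alpha<1$, and for $k$ a small fixed fraction of $n$. In between, the two exponents agree up to a power of $\ln n$. The norm depends on the dictionary, and we give no efficient algorithm for it.**

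***Index Terms*—Bounded noise, penalized least squares, products of projections, restricted isometry, sparse representations, support recovery.**

## I. Introduction

Let a signal with a $k$-sparse representation in a redundant dictionary be observed in bounded noise. Fuchs [1] studied the criterion

$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1 \tag{QP}$$

and proved a guarantee in two parts. For a suitable $h$, every selected atom belongs to the true representation, however small some of the true weights may be. Moreover, every weight exceeding a fixed multiple of the noise level is retained. Related results appear in [2], [3]. The sparsity allowed is of the order of the inverse coherence, which is $O(\sqrt n)$ when $m\ge2n$.

Stable approximation of the weights is now known to be possible for much larger $k$, under restricted isometry [4]. It is thus natural to look for a criterion that keeps both parts of the guarantee in that range. One may change the dictionary, adapt the penalty to it, or give up convexity.

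We determine the best that can be achieved in this way among restricted isometry dictionaries. The ratio of the error to the noise level is exponential in

$$\Phi=\frac{k}{\sqrt n}+\frac{k^3}{n^2}\ln\frac{2n}{k}, \tag{1}$$

with matching upper and lower bounds under the conditions of Theorem 4. There are two transitions. The ratio becomes unbounded beyond $k\simeq\sqrt n$. Near $k\simeq n^{3/4}$ a second mechanism takes over, and it makes the ratio exponential in $n$ at linear sparsity. The lower bound covers all penalties, and the upper bound is attained by a norm.

Section II specifies the problem. Section III reduces it to the size of a convex set generated by orthogonal projections. Section IV, which contains most of the work, estimates this size from above and from below. The recovery theorems are in Section V. Section VI compares them with earlier results and lists what remains open.

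## II. Problem Formulation

### A. Dictionaries

The columns $a_j$ of $A$, called atoms, have unit Euclidean norm, and $m>n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and put $G=A^TA$ and $E=G-I$. Three quantities measure the size of $E$.

- The coherence is $M=\max|E_{ij}|$.
- The restricted isometry constant $\delta_s$ is the largest norm of a principal submatrix of $E$ of order at most $s$.
- The *staircase constant* $\tau_s$ is the largest norm of a matrix obtained as follows. Take a submatrix of $E$ with at most $s$ rows and $s$ columns, order its columns, and replace a final segment of each row, possibly empty, by zeros.

Clearly $\delta_s\le\tau_s$.

For a set $S$ of indices, $V_S$ is the span of the corresponding atoms, $P_S$ is the orthogonal projector on $V_S$, and $P_S^\perp=I-P_S$. The submatrix $A_S$ has pseudoinverse $A_S^+$. We write $S+l$ and $S-l$ for the addition and removal of an index, and $q_{l|S}$ for the unit vector along $P_S^\perp a_l$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

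### B. Penalized Criteria

Let $R:\mathbb R^m\to(-\infty,+\infty]$ be arbitrary. A *penalized estimator* assigns to each $b$ a global minimizer $\hat x(b)$, of finite value, of

$$\min_x\ \tfrac12\|Ax-b\|^2+R(x). \tag{P}$$

It is *selective* if

$$\operatorname{supp}\hat x(Ax_o+e)\subset\operatorname{supp}x_o\quad\text{whenever }\|x_o\|_0\le k,\ \|e\|<\epsilon .$$

Its *amplification* $\Gamma$ is the supremum of $\|\hat x-x_o\|_\infty/\epsilon$ over the same pairs $(x_o,e)$. A selective estimator recovers the support and the signs as soon as all nonzero weights exceed $\Gamma\epsilon$.

We denote by $\Gamma_k(A)$ the infimum of $\Gamma$ over all selective penalized estimators. The penalty may depend on $A$, $k$ and $\epsilon$. By scaling, we take $\epsilon=1$ from now on. In this language, the proof of [1, Theorem 4] gives $\Gamma_k(A)<4$ for $k\le1/(4M)$.

## III. Geometric Approach

### A. A Convex Set Attached to the Dictionary

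Let $\mathcal C$ be the smallest closed convex subset of $\mathbb R^n$ that contains $0$ and is invariant under all the maps

$$y\mapsto P_Sy+w,\qquad |S|\le k,\quad w\perp V_S,\quad\|w\|\le1. \tag{2}$$

It is symmetric and contains the unit ball. Let $N(u)=\sup_{y\in\mathcal C}y^Tu$ be its support function.

*Theorem 1:*

1) Every selective penalized estimator satisfies $\hat x(ta_i)=0$ for all $i$ and all $|t|<N(a_i)$. Hence $\Gamma_k(A)\ge\max_iN(a_i)$.

2) Suppose that any $2k$ atoms are independent and that $\mathcal C$ is bounded. Then there is a norm $R$ for which (P) is selective. With $S=\operatorname{supp}x_o$, its minimizer is unique and equals $x_o+A_S^+(e-r)$ for some $r\in\mathcal C$.

*Proof:* 1) The function
$$F(b)=\max_x\{b^TAx-\tfrac12\|Ax\|^2-R(x)\}$$
is finite and convex, whatever $R$ is, and $A\hat x(b)$ is a subgradient of $F$ at $b$.

Let $|S|\le k$, $w\perp V_S$ and $\|w\|<1$. By selectivity, this subgradient at $P_Sy+w$ lies in $V_S$. It is therefore orthogonal to $y-P_Sy-w$, and
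$$F(P_Sy+w)\le F(y).$$
By continuity this also holds for $\|w\|=1$. Taking $S=\emptyset$ shows that $0$ minimizes $F$. The set of minimizers of $F$ is thus closed, convex and invariant under (2), so it contains $\mathcal C$. Hence $A\hat x(b)=0$ in the interior of $\mathcal C$.

Since $P_{\{i\}}\mathcal C\subset\mathcal C$ and $\mathcal C$ contains the unit ball, $ta_i$ is an interior point for $|t|<N(a_i)$. As $\hat x(ta_i)$ is supported in $\{i\}$, it vanishes.

2) Define the norm
$$R(x)=\min\Big\{\sum_{|T|\le k}N(Az_T):\ x=\sum_{|T|\le k}z_T,\ \operatorname{supp}z_T\subset T\Big\}. \tag{3}$$
One has $R(x)\ge N(Ax)$, with equality for $k$-sparse $x$.

Let $r_S$ be the point of $P_S\mathcal C=\mathcal C\cap V_S$ nearest to $P_Sb$. Put $v=P_Sb-r_S$ and $r=b-v=r_S+P_S^\perp e$. Then $r\in\mathcal C$ and $r^Tv=N(v)$. By (2), for every $u$,
$$N(u)-r^Tu\ge(1-\|e\|)\,\|P_S^\perp u\|. \tag{4}$$
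For an optimal decomposition of $x$ in (3), the criterion equals
$$\tfrac12\|r\|^2+r^Tv+\tfrac12\|Ax-v\|^2+\sum_T\big(N(Az_T)-r^TAz_T\big).$$
The last two terms are nonnegative, and they vanish at $x=A_S^+v$. Any minimizer therefore has $Ax=v$ and, by (4), $Az_T\in V_S$ for all $T$. Independence forces $\operatorname{supp}z_T\subset S$, whence $x=A_S^+v$. □

### B. Walks

Put $K=2k$ and assume $\delta_K\le1/2$. A *state* is a pair $(S,y)$ with $|S|\le K$ and $y\in V_S$. We write $y=Ax$ with $x$ supported in $S$, and $c_l=a_l^Ty$. A *walk* is a sequence of states linked by moves of two kinds:

- insertion: $(S,y)\to(S+l,\ y+\gamma q_{l|S})$ with $|\gamma|\le1$;
- deletion: $(S,y)\to(S-l,\ P_{S-l}\,y)$.

The following facts are used throughout.

**(W1)** $P_Ty$ does not change as long as $T\subset S$. In particular, $c_l$ is constant while $l\in S$.

**(W2)** One has $x_l=c_l-(Ex)_l$. Just after the insertion of $l$, the value $c_l$ differs by at most $|\gamma|$ from the value of $(Ex)_l$ just before it.

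Let $X$ be the supremum of $\|x\|_\infty$ over the states reachable from $(\emptyset,0)$.

*Corollary 1:* If $X<\infty$, then $\mathcal C$ is bounded, and the norm (3) is selective with amplification at most $X+\sqrt2$.

*Proof:* Let $\mathcal Y$ consist of the vectors $y+w$, where $(S,y)$ is reachable, $|S|\le k$, $w\perp V_S$ and $\|w\|\le1$. For $|S'|\le k$, the state $(S',P_{S'}(y+w))$ is reachable. Indeed, inserting the atoms of $S'\setminus S$ leads to $y+P_{S\cup S'}w$, and one then deletes those of $S\setminus S'$.

Thus $\mathcal Y$ is invariant under (2), and its closed convex hull contains $\mathcal C$. It follows that $\mathcal C$ is bounded and that $\|A_S^+r\|_\infty\le X$ for $r\in\mathcal C$ and $|S|\le k$. Finally, $\|A_S^+e\|\le\sqrt2$. □

## IV. Behavior of the Walks

### A. A First Bound

*Proposition 1:* If $\delta=\delta_K\le1/2$, then $X\le5e^{8\delta^2k}$.

*Proof:* Let $\nu_s^2=9(1+8\delta^2)^{K-s}$, so that $\sum_{t<s\le K}\nu_s^2<\nu_t^2/(8\delta^2)$. We claim that, in every reachable state,
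$$\|P_Ty\|^2-\sum_{s=1}^{|T|}\nu_s^2\le0\qquad\text{for all }T\subset S. \tag{5}$$
Deletions preserve (5) by (W1). After the insertion of $l$, let $T$ maximize the left side of (5). By (W1) it suffices to show that $l\notin T$.

Suppose $l\in T$ and put $t=|T|$. Write $y=Au+Az$, with $Au=P_Ty$, $u$ supported in $T$ and $z$ in $S$. Comparing $T$ with $T-l$ gives $|u_l|\ge\nu_t$. Comparing $T$ with $S$ gives $\|Az\|<\nu_t/(\sqrt8\,\delta)$. Since $Az\perp a_l$,
$$|z_l|=|(Ez)_l|\le\sqrt2\,\delta\|Az\|<\nu_t/2.$$
The weight of the atom just inserted satisfies $|u_l+z_l|\le\sqrt2$. Hence $\nu_t<2\sqrt2$, which contradicts $\nu_t\ge3$.

Now (5) gives $|c_l|\le\nu_1$ and $|(Ex)_l|\le\sqrt2\,\delta\|y\|\le\nu_0/2$. By (W2), $X\le\frac32\nu_0\le5e^{8\delta^2k}$. □

With $\delta^2\simeq k/n$ this gives an exponent $k^2/n$, which is too large for $\sqrt n\ll k\ll n$. To improve it we show that the weights of a reachable state cannot be evenly spread.

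### B. Noise-Free Walks

A walk is *noise-free* if all its insertions have $\gamma=0$. Put
$$\tau=\tau_{2K},\qquad\lambda=\log_2(8K),\qquad\eta=\tau\lambda .$$
The first lemma is a form of the Rademacher–Menshov chaining argument.

*Lemma 1:* Let $u(0),\dots,u(t)$ be $K$-sparse vectors with $\|u(0)\|\le V$. Assume that $\sum\|u(s')-u(s)\|^2\le V^2$ for every family of nonoverlapping intervals $[s,s']$. Then, for any set $L$ of at most $K$ indices and any times $s(l)$,
$$\Big(\sum_{l\in L}\big(Eu(s(l))\big)_l^2\Big)^{1/2}\le\eta V .$$

*Proof:* Number the $p$ indices of $L$ so that their times satisfy $s_0\le\dots\le s_{p-1}$. With $a^{(j)}=2^j\lfloor a/2^j\rfloor$,
$$u(s_a)=u(0)+[u(s_0)-u(0)]+\sum_{0\le j<\lceil\log_2p\rceil}\big[u(s_{a^{(j)}})-u(s_{a^{(j+1)}})\big].$$
For fixed $j$, the distinct nonzero increments are $2K$-sparse and belong to nonoverlapping intervals. Group the rows of $E$ according to the increment they multiply. This shows that level $j$ contributes at most $\tau V$ in norm. The same holds for each of the first two terms, and there are at most $\lambda$ terms in all. □

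*Lemma 2:* There is $c_1>0$ such that the following holds when $\tau\lambda^3\le c_1$. For every noise-free walk $(S_s,y_s)_{0\le s\le t}$, with $T=\bigcap_sS_s$,
$$\|P_T^\perp y_t\|\le3\tau\|P_T^\perp y_0\| .$$

*Proof:* The component $P_Ty_0$ is fixed by every move. We may thus assume $y_0\perp V_T$ and $\|y_0\|=1$. Let $x(s)$ be the weights at time $s$. For $l\in S_t\setminus T$, let $s(l)<t$ be the time just before the last insertion of $l$. By (W1) and (W2),
$$\|y_t\|^2\le\frac1{1-\tau}\sum_{l\in S_t\setminus T}\big(Ex(s(l))\big)_l^2. \tag{6}$$

*Step 1.* We first prove the lemma with $3\eta$ in place of $3\tau$, by induction on $t$. The case $t=0$ is trivial.

Consider an interval $[s,s']$ to which the induction hypothesis applies, and let $T'$ be the set of atoms present throughout it. Put $u=P_{T'}^\perp y_s$ and $u'=P_{T'}^\perp y_{s'}$. Then $\|u'\|\le3\eta\|u\|$, and so
$$\|y_s-y_{s'}\|^2\le(\|u\|+\|u'\|)^2\le\frac{1+3\eta}{1-3\eta}\big(\|y_s\|^2-\|y_{s'}\|^2\big).$$
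Since $\|y_s\|$ is nonincreasing, every family of nonoverlapping intervals of this kind satisfies
$$\sum\|x(s')-x(s)\|^2\le1+C\eta. \tag{7}$$
Lemma 1 therefore applies to $x(0),\dots,x(t-1)$ with $V=2$, and (6) gives $\|y_t\|\le3\eta$. This completes the induction. Consequently (7) holds on all of $[0,t]$.

*Step 2.* Put $O_s=\bigcap_{s'\le s}S_{s'}$ and $\rho(s)=x(s)-x(0)1_{O_s}$, where multiplication by $1_O$ means restriction to $O$. We show that the increments of $\rho$ are small.

Take a partition $0=t_0<t_1<\dots<t_p=t$. The increment of $\rho$ on the $j$th interval is $\Delta_j+f_j$, where
$$\Delta_j=x(t_j)-x(t_{j-1}),\qquad f_j=x(0)1_{O_{t_{j-1}}\setminus O_{t_j}} .$$
Let $f^2=\sum_j\|f_j\|^2=\|x(0)1_{T^c}\|^2$. Then $f\le2$. Since $1=y_0^TA(x(0)1_{T^c})$, we also have $f^2\ge1/(1+\tau)$.

Let $l\in S_0\setminus T$ be first deleted in the interval $j=j(l)$. By (W1) and (W2),
$$x_l(t_{j-1})=x_l(0)+(Ex(0))_l-(Ex(t_{j-1}))_l .$$
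Moreover, $x_l(t_j)$ is zero if $l\notin S_{t_j}$. Otherwise it equals $(Ex(s'))_l-(Ex(t_j))_l$, where $s'$ is the time just before the latest reinsertion of $l$.

Four applications of Lemma 1 show that the vector with entries $(\Delta_{j(l)})_l+x_l(0)$, $l\in S_0\setminus T$, has norm at most $8\eta$. Thus $\sum_j\Delta_j^Tf_j\le-f^2+8\eta f$. Together with (7), this gives
$$\sum_j\|\Delta_j+f_j\|^2\le1+C\eta-f^2+16\eta f\le C'\eta .$$
Each $\rho(s)$ is $K$-sparse and $\rho(0)=0$. Lemma 1 therefore applies to $\rho$ with $V=\sqrt{C'\eta}$.

*Step 3.* Substitute $x(s)=x(0)1_{O_s}+\rho(s)$ in (6). The sets $O_s$ are nested, so the first part is a staircase submatrix of $E$ applied to $x(0)$. It contributes at most $\tau\|x(0)\|$ in norm. The second part contributes at most $C\eta^{3/2}=C\tau(\tau\lambda^3)^{1/2}$. For $c_1$ small, $\|y_t\|\le3\tau$. □

### C. General Walks

We take $c_1$ small enough that $\tau\lambda^3\le c_1$ implies $\tau\le1/12$.

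*Proposition 2:* If $\tau\lambda^3\le c_1$, then $X\le C\exp\{Ck(M+kM^2\tau^2)\}$.

*Proof:* Put $\theta=32M+288^2KM^2\tau^2$. If $\theta>1$, Proposition 1 suffices. Otherwise let
$$d=\lfloor1/\theta\rfloor,\qquad\Lambda=\sqrt d+9\tau\sqrt K,\qquad r_j=16\sqrt d\,2^j .$$
Then $d\ge1/(2\theta)$ and $M\Lambda\sqrt d\le1/16$.

We claim the following. Let $K-|T|\le jd$. Every walk that starts from $y=0$ and keeps $T\subset S$ satisfies
$$\|y\|\le r_j,\qquad\|x\|_1\le\Lambda r_j. \tag{8}$$
By prefixing insertions with $\gamma=0$, we may assume that the walk starts from $(T,0)$. For $j=0$ no move is possible. We use induction on $j$ and, for fixed $j$, on the length $t$ of the walk.

Order the atoms of $S_t\setminus T$ by the time of their last insertion. Let $T'$ consist of $T$ and the $d$ oldest of these atoms, or all of them if there are at most $d$. Put $p=P_{T'}y_t$.

The vector $c=(c_l)_{l\in T'}$ vanishes on $T$. By (W1), (W2) and the inner induction, its other entries are at most $M\Lambda r_j+1$ in absolute value. Hence
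$$\|c\|\le\sqrt d\,(M\Lambda r_j+1)\le r_j/8 .$$
The weights of $p$ are $c+(G_{T'T'}^{-1}-I)c$. Therefore $\|p\|\le r_j/7$, and these weights have $\ell_1$ norm at most
$$\Big(\sqrt d+\frac{\tau\sqrt K}{1-\tau}\Big)\|c\|\le\Lambda r_j/8 .$$
This proves (8) if $T'=S_t$.

Otherwise, let $s<t$ be the time just after the last insertion of the $d$th oldest atom. The atoms present throughout $[s,t]$ are exactly those of $T'$. Since the moves are affine in $y$,
$$y_t=p+z+\tilde y .$$
Here $p+z$ results from running the moves after time $s$ on $y_s$ with all $\gamma$ set to zero. The vector $\tilde y$ results from running them on $0$ with the original $\gamma$.

By Lemma 2 and the inner induction, $\|z\|\le3\tau r_j\le r_j/4$. The weights of $z$ thus have $\ell_1$ norm at most $3.15\,\tau\sqrt K\,r_j\le0.35\,\Lambda r_j$. The outer induction, applied to $T'$, bounds $\tilde y$ by $r_j/2$ and the $\ell_1$ norm of its weights by $\Lambda r_j/2$. Adding the three contributions proves (8).

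Take $T=\emptyset$ and $j=\lceil K/d\rceil\le2K\theta+1$. Every reachable state has $M\|x\|_1\le M\Lambda r_j\le2^j$. By (W1) and (W2), $|c_l|\le2^j+1$ and $|x_l|\le2^{j+1}+1$. □

### D. Lower Bound

In this subsection $m\ge2n$ and $\delta_{3k}\le1/20$. Discarding atoms can only shrink $\mathcal C$, so we take $m=2n$.

Write $G^{(T)}=A^TP_T^\perp A$. Suppose $U$ is disjoint from $T$ and $|T\cup U|\le3k$. Then the inverse of $G^{(T)}_{UU}$ is a principal block of the inverse Gram matrix of $T\cup U$, and so
$$\|G^{(T)}_{UU}-I\|\le1/20. \tag{9}$$
We first extract a set of atoms whose correlations remain substantial and well spread after any $k$ of them are projected out.

*Lemma 3:* There is a nonempty set $J$ with the following property. Let $T\subset J$, $|T|\le k$ and $i\in J\setminus T$. Let $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ be the numbers $|G^{(T)}_{ij}|$, $j\in J\setminus(T+i)$, completed by zeros. Then
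$$\sum_{r>k}\alpha_{(r)}^2\ge\frac1{60},\qquad\alpha_{(k)}^2\le\frac1{400k}. \tag{10}$$

*Proof:* Let $J$ minimize $\ln\det(I+40G_{JJ})-|J|\ln10$. The empty set gives $0$. Since $G$ has rank at most $n$ and trace $2n$, the full set gives at most $n\ln81-n\ln100<0$. Thus $J\ne\emptyset$.

Comparing $J$ with $J-i$ and using the Schur complement formula, we find $z$ supported in $J$ with $z_i=1$ and $\|z\|^2+40\|Az\|^2\le10$. In particular, $\|Az\|\le1/2$ and $\sum_{j\ne i}z_j^2\le9$. Since $G^{(T)}_{ii}\ge0.95$,
$$\Big|\sum_{j\ne i}G^{(T)}_{ij}z_j\Big|=\big|(P_T^\perp a_i)^TAz-G^{(T)}_{ii}\big|\ge0.45 .$$
Therefore $\sum_r\alpha_{(r)}^2\ge1/50$. By (9), $\sum_{r\le k}\alpha_{(r)}^2\le1/400$. Both assertions follow. □

Note that (10) implies $|J|>k+1$ and $m/k\ge20/3$. We call *light* the indices $j$ that have rank $r>k$ in this ordering.

*Proposition 3:* One has $\max_iN(a_i)>\frac12e^{c\Phi}$.

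*Proof:* For $T\subset J$ with $|T|\le k$, define $\mathcal C_T$ as we defined $\mathcal C$, using only the maps (2) with $T\subset S\subset J$. It is a symmetric subset of $\mathcal C\cap V_T^\perp$, and it is compact by Proposition 1 and Corollary 1. Put
$$h_T(i)=\max_{y\in\mathcal C_T}y^Tq_{i|T},\qquad H_t=\min\{h_T(i):\ T\subset J,\ |T|\le t,\ i\in J\setminus T\}.$$
The sequence $H_t$ is nonincreasing, $H_k\ge1$, and $H_0\le\max_iN(a_i)$. Also $h_T(i)\ge a_i^Ty$ for every $y\in\mathcal C_T$.

If $|T|<k$, projecting on $V_{T+j}$ shows that $\gamma q_{j|T}\in\mathcal C_T$ for $|\gamma|\le h_T(j)$. For such $\gamma$, the set $\mathcal C_T-\gamma q_{j|T}$ contains $0$ and is invariant under the maps with $T+j\subset S\subset J$. Hence
$$\gamma q_{j|T}+\mathcal C_{T+j}\subset\mathcal C_T .$$
Now let $|T|\le t$ and $t+d\le k$. Add at most $d$ atoms of $J$ to $T$ one after the other, and let $q_1,q_2,\dots$ be their Gram–Schmidt vectors. Iterating the inclusion gives
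$$H_{t+d}\,v\in\mathcal C_T\quad\text{for }v=\sum_s\sigma_sq_s\text{ and all signs }\sigma_s. \tag{11}$$
Fix $T$ and $i\in J\setminus T$. We use (11) in two ways.

*Direct correlations.* By (10), each new atom can be chosen different from $i$ and such that $|a_i^Tq_s|\ge(60m)^{-1/2}$. With $d=\lceil2\sqrt{60m}\,\rceil$ and suitable signs, $a_i^Tv\ge2$. Hence $H_t\ge2H_{t+d}$, and
$$H_0\ge2^{\lfloor k/d\rfloor}. \tag{12}$$

*Correlations through an intermediate support.* Put $\ell=\ln(m/k)>1$ and $d=\lceil C_0m^2/(k^2\ell)\rceil$, where $C_0$ is a large absolute constant. Assume $t+d\le k/2$. We shall find $v$ as in (11), and $S\subset J\setminus T$ with $|S|\le k/2$, such that
$$a_i^TP_{T\cup S}\,v\ge2. \tag{13}$$

*(a) Candidates for $S$.* Write $\alpha_l=G^{(T)}_{il}$. We find a set $U\subset J\setminus(T+i)$, an integer $1\le L\le\ell$ and a number $\alpha_0$ such that
$$|\alpha_l|\ge\alpha_0\ \text{ on }U,\qquad\alpha_0^2L\ge\frac{\ell}{1200\,m},\qquad|U|\Big(\frac3{32}\Big)^L\ge\frac{3k}{32}. \tag{14}$$
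Let $D_0=\lceil\sqrt{km}\,\rceil$. If $\alpha_{(D_0)}^2\ge1/(120m)$, take for $U$ the indices of the $D_0$ largest entries, with $\alpha_0=\alpha_{(D_0)}$ and $L=\max(1,\lfloor\ell/5\rfloor)$.

Otherwise, the entries of rank between $k$ and $D_0$ carry at least $1/120$ of the sum in (10). Then
$$\alpha_{(k)}^2\ge\frac1{120\sqrt{km}}\ge\frac{\ell}{120\,m},$$
and we take the indices of the $k$ largest entries, with $\alpha_0=\alpha_{(k)}$ and $L=1$.

*(b) A random $v$.* Draw $j_1,\dots,j_d$ independently and uniformly in $\{1,\dots,m\}$, and put $T_0=T$. If $j_s\in J\setminus T_{s-1}$, set $T_s=T_{s-1}+j_s$ and $q_s=q_{j_s|T_{s-1}}$. Otherwise set $T_s=T_{s-1}$ and $q_s=0$. Draw independent uniform signs $\sigma_s$, and put $\beta_l=a_l^Tv$.

Fix $l\in U$, and let $B=1/(400k)$ and $\mu=d/(60m)$. Since $m/k\ge\ell^2$, we have $\mu/B\ge C_0\ell$.

As long as $l\notin T_{s-1}$, let $Y_s=(G^{(T_{s-1})}_{lj_s})^2$ if $j_s$ is a light index of row $l$ of $G^{(T_{s-1})}$, and $Y_s=0$ otherwise. Once $l\in T_{s-1}$, let $Y_s=1/(60m)$. By (10), $0\le Y_s\le B$, and the mean of $Y_s$ given the past is at least $1/(60m)$. The inequality $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$ then gives
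$$\Pr\Big\{\sum_sY_s\le\mu/2\Big\}\le e^{-0.13\mu/B}.$$
The index $l$ is drawn with probability at most $d/m\le1/12$. Thus, with probability at least $1/2$, the numbers $(a_l^Tq_s)^2$ include a subfamily whose terms are at most $2B$ and whose sum is at least $\mu/2$.

Condition on such a draw of the $j_s$. Since $\mu/B\ge8L$, filling groups greedily yields $L$ disjoint groups in this subfamily, each with sum at least $\mu/(4L)$.

Consider the sum of the terms $\operatorname{sign}(\alpha_l)\,\sigma_sa_l^Tq_s$ over one group. By the Paley–Zygmund inequality and symmetry, it is at least $\frac14\sqrt{\mu/L}$ with probability at least $3/32$. The sum over all $s$ outside the groups is nonnegative with probability at least $1/2$. By independence of the signs,
$$\Pr\{\operatorname{sign}(\alpha_l)\beta_l\ge\beta_0\}\ge\frac14\Big(\frac3{32}\Big)^L,\qquad\beta_0=\frac14\sqrt{\mu L}.$$
By (14), there is an outcome in which this inequality holds for $k'=\lceil3k/128\rceil\le k/2$ indices of $U$. Fix this outcome and these $k'$ indices.

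*(c) Choice of $S$.* Split the indices into classes $(r,r')$, with $r,r'\ge0$, according to
$$2^r\le|\alpha_l|/\alpha_0<2^{r+1},\qquad2^{r'}\le|\beta_l|/\beta_0<2^{r'+1}.$$
Since $\sum2^{-r-r'}=4$, some class $S$ satisfies $|S|\,2^{r+r'}\ge k'/4$. For this class,
$$\alpha_S^T\beta_S\ge\tfrac14k'\alpha_0\beta_0,\qquad\alpha_S^T\beta_S\ge\tfrac14\|\alpha_S\|\,\|\beta_S\| .$$
By (9) and (14),
$$a_i^TP_{T\cup S}\,v=\alpha_S^T\big(G^{(T)}_{SS}\big)^{-1}\beta_S\ge\frac{15}{19}\,\alpha_S^T\beta_S\ge c\,\frac{k\sqrt{\ell d}}{m}.$$
For $C_0$ large, this proves (13).

The set $\mathcal C_T$ is invariant under $P_{T\cup S}$. Hence (11) and (13) give $H_t\ge2H_{t+d}$ whenever $t+d\le k/2$, so that
$$H_0\ge2^{\lfloor k/(2d)\rfloor},\qquad d\le\frac{2C_0m^2}{k^2\ell}. \tag{15}$$
The larger of the bounds (12) and (15) yields the proposition. □

## V. Recovery Properties of (P)

### A. Bounds for a Given Dictionary

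Theorem 1 and Proposition 3 give the first result.

*Theorem 2:* Let $m\ge2n$ and $\delta_{3k}\le1/20$. There is an atom $a_i$ such that every selective penalized estimator satisfies
$$\hat x(ta_i)=0\qquad\text{for }|t|\le\tfrac12e^{c\Phi}.$$
In particular, $\Gamma_k(A)\ge\frac12e^{c\Phi}$. □

The atom is lost altogether, so refitting the weights on the selected support does not help. Corollary 1 and Propositions 1 and 2 give the second result.

*Theorem 3:* If $\delta_{2k}\le1/2$, the norm (3) is selective, and its amplification is at most $7\exp(8k\delta_{2k}^2)$. If moreover $\tau_{4k}\log_2^3(16k)\le c_1$, its amplification is also at most
$$C\exp\{C(kM+k^2M^2\tau_{4k}^2)\}.\qquad\square$$

### B. The Optimal Exponent

To match Theorem 2 we need good isometry constants together with a coherence free of logarithmic factors.

*Lemma 4:* Fix $D\ge2$. Let $n$ be large, $2n\le m\le Dn$, $s\le n$ and $s\ln(em/s)\le cn$. There is a dictionary with
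$$M\le\frac{C_D}{\sqrt n},\qquad\delta_s\le C\sqrt{\frac{s\ln(em/s)}n},\qquad\tau_s\le C\sqrt{\frac{s\ln m}n}.$$

*Proof:* Put $\kappa^2=2\ln(40m/n)$. Draw $g_1,\dots,g_m$ successively, each $g_j$ from the law $\mathcal N(0,I/n)$ conditioned on the symmetric convex set
$$\{g:\ \|g\|\le2,\ \ |g^Tg_i|\le\kappa\|g_i\|/\sqrt n\ \text{ for all }i<j\}.$$
By Šidák's inequality [5], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Here this product is at least $(1-n/(20m))^m\ge e^{-n/10}$.

Before conditioning, $\Pr\{\|g\|>2\}\le e^{-0.8n}$ and $\Pr\{\|g\|<1/2\}\le e^{-0.3n}$. Hence all the $\|g_j\|$ lie in $[1/2,2]$, except with probability $2me^{-n/5}$. In that case the atoms $a_j=g_j/\|g_j\|$ have $M\le2\kappa/\sqrt n$.

By Anderson's inequality [6], translating a symmetric convex set cannot increase its centered Gaussian measure. Completing the square therefore gives
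$$\mathbb E[\exp(g_j^Tv)\mid g_1,\dots,g_{j-1}]\le\exp(\|v\|^2/2n). \tag{16}$$

Let $Q$ be the Gram matrix of the $g_j$ with its diagonal set to zero. Let $j^*$ be the first $j$ such that a principal block of $Q$ of order at most $s$, with indices at most $j$, has norm greater than $1$. Put $j^*=m$ if there is no such $j$. Let $Q^*$ be $Q$ with the rows and columns beyond $j^*$ set to zero.

Fix a matrix $W$ of Frobenius norm at most $1$, with at most $s$ nonzero entries in each row and column. Then
$$\operatorname{tr}(W^TQ^*)=\sum_{j\le j^*}g_j^Tv_j,\qquad v_j=\sum_{i<j}(W_{ij}+W_{ji})g_i .$$
The event $\{j\le j^*\}$ depends only on $g_1,\dots,g_{j-1}$. On this event, $\|\sum_{i<j}x_ig_i\|^2\le5\|x\|^2$ for every $s$-sparse $x$. Thus $\sum_{j\le j^*}\|v_j\|^2\le20$, and (16) gives
$$\Pr\{|\operatorname{tr}(W^TQ^*)|>u\}\le2e^{-nu^2/40}.$$

The norm of an $(s,s)$-matrix is at most twice the maximum of its bilinear form over two $\frac14$-nets of the sphere, each of size $9^s$. There are $\binom ms$ principal blocks of order $s$, and at most $m^{2s}(s+1)^s$ staircase patterns. A union bound shows that, with probability at least $1/2$, the matrix $Q^*$ obeys the bounds announced for $\delta_s$ and $\tau_s$.

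For $c$ small, the first of these bounds is below $1$, which forces $Q^*=Q$. Normalizing the columns multiplies both bounds by at most $4$. □

Let $\Gamma^*(n,m,k)$ be the infimum of $\Gamma_k(A)$ over all $(n,m)$-dictionaries with $\delta_{3k}\le1/20$.

*Theorem 4:* Fix $D\ge2$ and $0<\alpha<1$. There is $c_D>0$ such that the following holds for all large $n$ and all $2n\le m\le Dn$. If $1\le k\le n^\alpha$, or if $\alpha c_Dn\le k\le c_Dn$, then
$$c\,(1+\Phi)\ \le\ 1+\ln\Gamma^*(n,m,k)\ \le\ C_{D,\alpha}(1+\Phi).$$
For the remaining $k\le c_Dn$, the same holds with an additional factor $(\ln n)^8$ on the right. In all cases the upper bound is achieved with a norm as penalty.

*Proof:* The lower bound follows from Theorem 2 and $\Gamma_k(A)\ge N(a_i)\ge1$.

For the upper bound, take the dictionary of Lemma 4 with $s=4k$. Choose $c_D$ so small that the lemma applies and $\delta_{4k}\le1/20$.

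If $k\le n/(\ln n)^8$, then $\tau_{4k}\log_2^3(16k)=O((\ln n)^{-1/2})$. The second bound of Theorem 3 applies and gives
$$\ln\Gamma_k(A)\le C_D\Big(1+\frac k{\sqrt n}+\frac{k^3\ln n}{n^2}\Big).$$
This is $O(1+\Phi)$ for $k\le n^\alpha$, and $O(1+\Phi\ln n)$ in general.

For larger $k$, the first bound of Theorem 3 gives
$$\ln\Gamma_k(A)\le C+C\,\frac{k^2\ln(em/k)}n\le C+C_D\,\frac nk\,\Phi .$$
Here $n/k\le(\ln n)^8$, and $n/k$ is bounded when $k\ge\alpha c_Dn$. □

### C. Large Weights and Gaussian Noise

Selectivity was required for all $k$-sparse signals, including those with small weights. For convex penalties, the same lower bound holds under a much weaker requirement.

*Proposition 4:* Let $m\ge2n$ and $\delta_{3k}\le1/20$. Let $R$ be convex and $e\sim\mathcal N(0,I)$. Suppose there are constants $x_{\min}$ and $\Gamma$ such that, for each $k$-sparse $x_o$ whose nonzero weights exceed $x_{\min}$ in absolute value,
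$$\Pr\{\operatorname{supp}\hat x\subset\operatorname{supp}x_o\ \text{ and }\ \|\hat x-x_o\|_\infty\le\Gamma\}\ge3/4 .$$
Then $\Gamma\ge\frac14e^{c\Phi}$.

*Proof:* The residual $r(b)=b-A\hat x(b)$ satisfies $A^Tr(b)\in\partial R(\hat x(b))$. Therefore $(r(b)-r(b'))^T(b-b')\ge0$. Put $\tilde N(u)=\sup_br(b)^Tu$.

Let $x$ be supported in $S$, with $|S|\le k$. Put $u=Ax$, and let $q$ be a unit vector. Since $\Pr\{q^Te\ge1/2\}>0.3$, for all large $t$ there is a noise vector $e_t$ in the successful event for $x_o=tx$, with $q^Te_t\ge1/2$ and $\|e_t\|$ bounded in $t$.

The residuals $r_t=r(tu+e_t)$ are then bounded. Dividing the monotonicity inequality by $t$ gives $\liminf r_t^Tu\ge\tilde N(u)$.

For $u'\perp V_S$ we have $r_t^Tu'=e_t^Tu'$. Taking $q$ along $u'$ yields
$$\tilde N(u+u')\ge\tilde N(u)+\tfrac12\|u'\| .$$
Thus the set $\{y:\ y^Tu\le2\tilde N(u)\text{ for all }u\}$ contains $0$ and is invariant under (2). Hence $N\le2\tilde N$.

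Finally, taking $u=a_i$ and $q=-a_i$ gives $\tilde N(a_i)\le\Gamma$. Proposition 3 completes the proof. □

## VI. Conclusion

### A. Summary

The selective penalized estimators of a dictionary are governed by the single convex set $\mathcal C$. All of them erase the observations in its interior, and one norm has errors controlled by its size.

The two terms of $\Phi$ correspond to the two ways in which this set grows. About $\sqrt n$ atoms can double the correlation with a given atom directly. About $n^2/(k^2\ln(2n/k))$ atoms can do so after being projected on a well-chosen support of size at most $k/2$. Proposition 2 shows that, for the dictionaries of Lemma 4 and $k\le n^\alpha$, no sequence of projections gives a larger order of growth.

### B. Comparison With Other Methods and Results

Fuchs [1] mentions pruning an $\ell_1$ solution, and sets it aside in favor of (QP). If $\delta_{2k}<\sqrt2-1$, the minimizer of $\|x\|_1$ subject to $\|Ax-b\|\le\epsilon$ lies within $C_1\epsilon$ of any $k$-sparse $x_o$, where $C_1$ depends only on $\delta_{2k}$ [4]. Deleting the weights of size at most $C_1\epsilon$ is then selective, with amplification at most $2C_1$. Under the assumptions of Theorem 2, pruning is thus exponentially better than every criterion (P) once $k\gg\sqrt n$.

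There is no conflict with the known positive results for larger sparsity. In [7], the signal is fixed before the dictionary is drawn. The nonconvex penalties of [8], [9] recover the support under a lower bound on all nonzero weights. Theorem 2 allows small weights, as the first part of Fuchs's theorem does.

Earlier lower bounds for classes of penalties concern prediction with separable penalties [10], the bias of convex estimators on large signals [11], and asymptotic risk with convex penalties [12]. Letting the signal tend to infinity in Proposition 4 is in the spirit of [11]. A quadratic sample requirement for a different $\ell_\infty$ guarantee is studied in [13]. The search for an optimal regularizer is considered in [14] for noiseless recovery. The form of (3) is borrowed from the latent group Lasso [15].

The maps (2) are projections on affine subspaces. Meshulam [16] proved, by induction on the dimension, that projections on finitely many affine subspaces generate bounded sequences; see [17] for extensions. Our induction on the oldest atoms is a quantitative relative of that argument. The inequality in Step 1 of Lemma 2 is of the kind used by Sakai [18] for products of projections. We know of no earlier determination of the exponent (1), either for estimators or for these products.

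### C. Extensions

Three questions remain open. For $k=n^{1-o(1)}$ with $k=o(n)$, our two exponents differ by a power of $\ln n$. We do not know whether the term $(k^3/n^2)\ln(2n/k)$ is necessary for dictionaries without restricted isometry. Finally, the norm (3) involves all supports of size $k$, and it would be useful to know whether a tractable penalty reaches the same exponent.
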